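# Nonstationary, Nonparametric Inference and Distant Prediction from a Single Realization of a Kernel Convolution of Order Based Dependent Dirichlet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial and spatio-temporal data usually come from one realization of a random field on a bounded region. For the most common Gaussian models, such data do not identify the correlation function, however dense they are. Das and Bhattacharya (2014) proposed a nonstationary, nonparametric alternative, the kernel convolution of the order based dependent Dirichlet process, and argued that it requires no replication. We determine what one realization of this process reveals, for analytic kernels in every dimension $d\ge2$.

From $n$ noisy observations on an arbitrarily small window, we reconstruct the latent marked Poisson process out to an explicit radius $R_n$ of order $(\log n)^{1/d}$. Only a core around the window and one affine transformation of the atoms are lost. The reconstruction uses no knowledge of the kernel, the centering distribution or any other parameter. Points beyond $R_n$ leave no detectable trace, and the transition has bounded width.

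It follows that one realization contains $(\alpha/2)\log n$ independent replicates, where $\alpha$ is the concentration parameter. We use them to estimate the unknown nonstationary correlation function efficiently, and to prove a Bernstein–von Mises theorem for the dependence parameters. It also follows that the process can be predicted with vanishing error at distant sites inside the radius $R_n$, although its correlations with the window tend to zero. Outside that radius the data do not improve on the prior.

## 1 Introduction

A model for environmental data should allow dependence to vary over space and time, and it should be estimable from the single realization that is available. These requirements conflict. The deformation model of Sampson and Guttorp (1992) and the spatial Dirichlet process of Gelfand, Kottas and MacEachern (2005) obtain their flexibility by assuming independent replicates of the field.

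Das and Bhattacharya (2014), henceforth DB, sought to meet both requirements. They integrated a kernel against the order based dependent Dirichlet process (ODDP) of Griffin and Steel (2006), henceforth GS. The resulting field is non-Gaussian, nonstationary and nonseparable, and its correlations vanish at large distances. DB report posterior distributions of these correlations computed from one realization. They leave open whether those posteriors reflect information in the data, and whether vanishing correlation means that distant regions are nearly independent.

We show that the whole correlation function on the window can be learned, and we find the optimal rate and variance. We also show that distant regions are far from independent. Given the field on one small window, the error of the best prediction tends to zero as the target moves *away*.

Both facts have the same cause. The ODDP ranks the points of a Poisson process by their distance from the current location, so the field jumps across the perpendicular bisector of any two points. Remote points at nearly equal distances from the window have bisectors that cross it. We prove that these jumps determine the points and their marks, stably enough to reach the noise level. The jumps at rank $k$ have size about $e^{-k/\alpha}$, and equating this with $n^{-1/2}$ gives the count $(\alpha/2)\log n$.

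The paper is arranged as follows. Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the reconstruction theorem. Section 5 applies it to estimation and Section 6 to prediction. Section 7 concludes. All proofs are in the supplement, whose sections carry the prefix "S-".

## 2 Overview of available results

### 2.1 Gaussian models

Inference from one realization on a fixed domain is best understood for Gaussian fields (Stein, 1999). For the Matérn model with $d\le3$, Zhang (2004) showed that one combination of variance and range is consistently estimable, while the range itself is not. Li (2022) gives the corresponding posterior theory. The range becomes estimable for $d>4$ (Anderes, 2010), and for the squared exponential covariance (Loh and Lam, 2000). Two recent preprints (arXiv:2612.10006 and arXiv:2612.19977) develop general theories of identifiability and efficient estimation for such covariance parameters.

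For nonstationary fields, the closest result is that of Anderes and Chatterjee (2009). They recover an unknown deformation of an isotropic Gaussian field from its small-scale behaviour. Our target is the correlation at macroscopic distances, with no structure imposed on the correlation of the kernel.

Fields with analytic paths can be extrapolated by analytic continuation, but the field studied here has jumps in every ball. Analyticity also does not by itself supply replicates: a Gaussian polynomial with unknown coefficient covariance gives just one Gaussian vector.

### 2.2 Dirichlet process models and random geometry

Korwar and Hollander (1973) showed that $n$ direct draws from a Dirichlet process reveal about $\alpha\log n$ independent atoms, and hence identify its parameters. Our count is a spatial counterpart of theirs, in a model where no atom is observed. Barrientos, Jara and Quintana (2012) and Iturriaga, Sing Long and Jara (2024) study the support of dependent Dirichlet processes, and the latter also study consistency for a fixed true conditional distribution. They do not address learning the law of the field. We know of no earlier fixed-domain theory for the ODDP.

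Recovering the generators of an exactly observed Voronoi tessellation is a classical problem (Ash and Bolker, 1985). Klatt and Last (2020) recover Poisson hyperplanes in a bounded region from their intersections outside it. Lachièze-Rey (2025) obtains perfect interpolation of certain fields by spectral methods, including fields of finite range. In our problem the observation region is bounded, the recovered region grows, and the hyperplanes are seen only through exponentially small jumps in noise.

Our efficiency argument follows a principle of Le Cam and Yang (1988): discarding data loses no information asymptotically if an efficient statistic can still be approximated.

## 3 Kernel convolution of ODDP

### 3.1 Overview of the model

Let $d\ge2$, and let $\{z_i\}$ be a Poisson process on $\mathbb R^d$ with intensity $\lambda$. Each point carries independent marks $V_i\sim Beta(1,\alpha)$ and $\theta_i\sim G_0$, where $G_0$ is a distribution on a Euclidean space. We treat both orderings used by DB.

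- **Spatial:** $U(x)=\mathbb R^d$.
- **Spatio-temporal:** the last coordinate $t(x)$ is time, and $U(x)=\{z:t(z)\le t(x)\}$.

Call the functions $\kappa_i=K(\cdot,\theta_i)$ the *atoms*, and put

$$p_i(x)=\mathbf 1\{z_i\in U(x)\}\,V_i\prod_{j:\ z_j\in U(x),\ |x-z_j|<|x-z_i|}(1-V_j),$$

$$G_x=\sum_ip_i(x)\delta_{\theta_i},\qquad f(x)=\int K(x,\theta)\,dG_x(\theta)=\sum_ip_i(x)\kappa_i(x).\tag{3.1}$$

Ties occur on a null set of locations and are ignored.

DB show that $\rho=\mathrm{Corr}(f(x),f(\tilde x))$ factorizes as $\rho_K\rho_G$. Here $\rho_K=\mathrm{Corr}(\kappa_1(x),\kappa_1(\tilde x))$ carries the nonstationarity, and $\rho_G$ is the ODDP correlation of GS:

$$\rho_G(\alpha,\lambda)=\frac{2\lambda}{\alpha+2}\int_{U(x)\cap U(\tilde x)}\exp\Big\{-\frac{2\lambda|B_z\cap\tilde B_z|}{\alpha+2}-\frac{\lambda|B_z\triangle\tilde B_z|}{\alpha+1}\Big\}dz.\tag{3.2}$$

In this formula $B_z=B(x,|z-x|)\cap U(x)$, and $\tilde B_z$ is defined likewise from $\tilde x$. We only need that (3.2) is smooth in $(\alpha,\lambda)$.

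### 3.2 Observations and assumptions

The window $W$ is any compact convex set with nonempty interior. One realization of $f$ is drawn, and the data $\mathcal D_n$ are the pairs $(x_k,y_k)$ with

$$y_k=f(x_k)+\sigma\xi_k,\qquad k=1,\dots,n.\tag{3.3}$$

The $x_k$ are uniform on $W$, the $\xi_k$ are standard normal, all are independent of each other and of $f$, and $\sigma>0$. Writing $\|g\|_A=\sup_A|g|$, we assume throughout:

- **(A1)** The atoms extend holomorphically to some complex neighbourhood $\Omega$ of $W$, and $E\|\kappa_1\|_\Omega^4<\infty$.
- **(A2)** For some $C,c>0$ and all $u>0$, $\Pr(\|\kappa_1-\kappa_2\|_W\le u)\le Cu^c$.

The law of the atoms is otherwise arbitrary. The conditions hold for $K(x,\theta)=\theta$ with normal $G_0$, which gives the mean of the ODDP itself. They also hold for the kernel of DB,

$$\exp\{-\tfrac12(s-\theta)^T\Sigma(s)(s-\theta)-\delta(t)|t-\tau|\},$$

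with nondegenerate bivariate normal $G_0$, if $\Sigma$ is positive definite, $\Sigma$ and $\delta$ are analytic, and $\tau$ is outside the time range of $W$. Indeed, this kernel is uniformly bounded on a complex neighbourhood of $W$. At a fixed location its logarithm has a bounded density and exponential tails, which gives (A2).

Translation and dilation preserve the form of the model, so we assume $B(0,1)\subset W$. In the spatial case, let $\mathcal P=\mathbb R^d$ and let $v$ be the volume of the unit ball. In the spatio-temporal case, let $\mathcal P=\{z:t(z)\le-1\}$ and let $v$ be half that volume. By placing the ball late in the window, $\mathcal P$ can cover the past of any time before the window ends. Define

$$k_n=\frac\alpha2\log n,\qquad R_n=\Big(\frac{k_n}{\lambda v}\Big)^{1/d}.\tag{3.4}$$

## 4 Reconstruction of the latent process

Our main result is proved in Sections S-1 to S-4.

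**Theorem 1.** *Let $r_n\to\infty$ and $c_n\to\infty$, however slowly, and let $A_n=\{z\in\mathcal P:r_n\le|z|\le R_n-c_n\}$.*

*(i) There is a finite set of triples $(\hat z,\hat V,\hat\kappa)$, computed from $\mathcal D_n$, $W$ and $r_n$ alone, with the following property. With probability tending to one, the triples with $\hat z\in A_n$ are in bijection with the Poisson points in $A_n$, and for some $a>0$ and $b\in C(W)$,*

$$\max_{z_i\in A_n}\Big\{|\hat z_i-z_i|+|\hat V_i-V_i|+\|a\hat\kappa_i+b-\kappa_i\|_W\Big\}\le\exp\{-(\log n)^{1/11}\}.$$

*(ii) Let $R_n^*$ be a radius, possibly depending on $\{(z_i,V_i)\}$, with $\Pr(R_n^*\ge R_n+c_n)\to1$. Let $\mathcal D_n^*$ be data generated after deleting all Poisson points with $|z_i|>R_n^*$. Conditionally on the marked process, the two data sets can be coupled so that $\Pr(\mathcal D_n\ne\mathcal D_n^*)\to0$.*

For slowly growing $r_n$ and $c_n$, part (i) recovers $(1-o(1))k_n$ atoms, and part (ii) says that only $(1+o(1))k_n$ atoms affect the data. Thus $k_n$ is also the exact asymptotic answer to the truncation question in Section 5 of DB.

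The unknown affine map cannot be removed in general, as we prove in Section S-5.

**Theorem 2.** *Let $K(x,\theta)=\theta$ and $G_0=N(\mu,s^2)$, with $\alpha$ and $\lambda$ fixed. No two values of $(\mu,s)$ give mutually singular laws of $f|_W$. Hence neither the mean nor the variance of $f$ is consistently estimable.*

Correlations are invariant under this affine map, so they remain accessible.

## 5 Inference on the correlation structure

### 5.1 Efficient estimation

Take $r_n=\log\log n$. List the reconstructed points in $\mathcal P$ with $|\hat z|\ge r_n$ by increasing norm, and put $\hat u_i=-\log(1-\hat V_i)$. Let $N$ be the first index with

$$\sum_{i\le N}\hat u_i\ge\tfrac12(1-1/r_n)\log n,$$

and define

$$\hat\alpha=\frac N{\sum_{i\le N}\hat u_i},\qquad\hat\lambda=\frac N{\mathrm{vol}\{z\in\mathcal P:r_n\le|z|\le|\hat z_N|\}}.$$

Fix $x,\tilde x\in W$ at which the atoms have positive variance. Let $\hat\rho_K$ be the sample correlation of $(\hat\kappa_i(x),\hat\kappa_i(\tilde x))$, $i\le N$, and let $\hat\rho=\hat\rho_K\,\rho_G(\hat\alpha,\hat\lambda)$. Any undefined estimator is given an arbitrary value.

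Let $X,\tilde X$ be the standardized versions of $\kappa_1(x),\kappa_1(\tilde x)$, and put

$$\psi=X\tilde X-\frac{\rho_K}2(X^2+\tilde X^2),\qquad\varsigma^2=\rho_G^2E\psi^2+\rho_K^2\{(\alpha\,\partial_\alpha\rho_G)^2+(\lambda\,\partial_\lambda\rho_G)^2\}.$$

For the lower bound, let $h=(h_1,h_2,g)$, where $h_1,h_2\in\mathbb R$ and $g$ is bounded with $\int g\,dG_0=0$. Write $E_{n,h}$ and $\rho_{n,h}$ for the expectation and the correlation under the parameters

$$\alpha(1+h_1/\sqrt{k_n}),\qquad\lambda(1+h_2/\sqrt{k_n}),\qquad(1+g/\sqrt{k_n})\,dG_0.$$

The following theorem is proved in Section S-6.

**Theorem 3.** *(i) In distribution,*

$$\sqrt{k_n}\Big(\frac{\hat\alpha}\alpha-1,\ \frac{\hat\lambda}\lambda-1,\ \hat\rho_K-\rho_K\Big)\to N\big(0,\mathrm{diag}(1,1,E\psi^2)\big),\qquad\sqrt{k_n}(\hat\rho-\rho)\to N(0,\varsigma^2).$$

*(ii) Let $T_n$ be any estimators, and let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. With $Z$ standard normal and $I$ ranging over finite sets of directions $h$,*

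$$\sup_I\liminf_n\max_{h\in I}E_{n,h}\,\ell\big(\sqrt{k_n}(T_n-\rho_{n,h})\big)\ge E\ell(\varsigma Z).$$

The lower bound holds even when $K$ and $\sigma$ are known. The effective sample size $k_n$ does not depend on the window, the dimension, the kernel or the noise level.

### 5.2 The posterior distribution

Give $(\alpha,\lambda)$ a continuous positive prior density, such as the one used by DB. Independently, give $(K,G_0,\sigma)$ any prior under which (A1) and (A2) hold almost surely. The next result is proved in Section S-7.

**Theorem 4.** *Under the joint law of the parameters and the data,*

$$E\,\Big\|\Pi\big((\alpha,\lambda)\in\cdot\mid\mathcal D_n\big)-N\big((\hat\alpha,\hat\lambda),\ \mathrm{diag}(\hat\alpha^2,\hat\lambda^2)/N\big)\Big\|_{TV}\to0.$$

## 6 Prediction far from the window

Now fix all the parameters. For $\phi\in L^2(G_0)$ put $F_\phi(x)=\int\phi\,dG_x$. Its prior variance is $\mathrm{Var}_{G_0}(\phi)/(1+\alpha)$. The results of this section are proved in Section S-8.

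**Theorem 5.** *Suppose that $\theta\mapsto K(\cdot,\theta)|_W$ is injective. Let $x_n^*\in\mathcal P$ with $|x_n^*|\to\infty$. Then*

$$E\,\mathrm{Var}\big(F_\phi(x_n^*)\mid\mathcal D_n\big)\to\begin{cases}0&\text{if }|x_n^*|-R_n\to-\infty,\\[2pt]\mathrm{Var}_{G_0}(\phi)/(1+\alpha)&\text{if }|x_n^*|-R_n\to+\infty.\end{cases}$$

*The convergence is uniform over compact sets of $\phi$ in $L^2(G_0)$.*

By uniformity, the theorem applies to $f(x_n^*)$ itself whenever $\{K(x,\cdot):x\in\mathbb R^d\}$ is relatively compact in $L^2(G_0)$. If the field is observed exactly on $W$, the horizon disappears.

**Corollary 6.** *Under the same assumption, $E\,\mathrm{Var}(F_\phi(x)\mid f|_W)\to0$ as $|x|\to\infty$ in $\mathcal P$. In particular, the mean of the ODDP is not strongly mixing, even between a fixed ball and one distant site.*

**Remark 7.** The results also hold for the normal mixture form of the GS model, in which $y_k\sim\int N(\theta,\sigma^2)\,dG_{x_k}(\theta)$, provided that $G_0$ has a bounded density of compact support. Theorems 1, 3, 4 and 5 then apply with $K(x,\theta)=\theta$.

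## 7 Summary and conclusion

A single realization of the kernel convolution of ODDP identifies its nonstationary correlation function on the window. This confirms the claim of DB that replication is unnecessary, with the exception of mean and scale in Theorem 2. The information accumulates slowly, however: doubling the effective sample size requires squaring $n$. The same mechanism shows that vanishing correlation, the property for which the model was designed, is compatible with perfect long-range prediction.

The results concern the untruncated, correctly specified process, and they are asymptotic. Our reconstruction uses an exhaustive search and is not a practical algorithm. Theorem 4 averages over the prior, whereas the other results hold at every parameter value. The case $d=1$ and kernels of finite smoothness remain open.

# Supplementary Material

Throughout, $n$ is large, $L=\log n$, and

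$$M=e^{L^{1/20}},\qquad\varepsilon=e^{-L^{1/10}},\qquad q_*=n^{-1/2}e^{L^{1/4}},\qquad r_*=1/\log\log L.$$

Every fixed power of $L$ is eventually below $M$, and $M^C\varepsilon^c\to0$ for all $C,c>0$. The constants $C,c$ may change between lines, but never depend on $n$ or on the configurations considered.

We write $X\approx Y$ if $|X-Y|\le M^C\varepsilon$, using $\|\cdot\|_W$ for atoms. The set $\Omega_n$ is the open complex $r_*$-neighbourhood of $W$, and $B_{\mathbb C}$ denotes a complex ball. We put $U^*=\bigcup_{x\in W}U(x)$, $U_*=\bigcap_{x\in W}U(x)$ and $u_i=-\log(1-V_i)$.

## S-1 Regular configurations

A *configuration* $\omega$ is a finite set of triples $(z_i,V_i,\kappa_i)$, where $|z_i|\le L$, $V_i\in(0,1)$, and $\kappa_i$ is holomorphic on $\Omega_n$ and real on $W$. Formula (3.1) defines its field $f_\omega$.

The *walls* of $\omega$ are the *bisectors* $h_{ij}(x)=|x-z_j|^2-|x-z_i|^2$ and, in the spatio-temporal case, the *birth walls* $h_i(x)=t(x)-t(z_i)$. We count $h_{ij}$ and $h_{ji}$ as one wall, and use the same name for its zero set $H_{ij}$.

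Walls are affine functions, which we identify with vectors in $\mathbb R^{d+1}$. Write $\bar h=h/|\nabla h|$. The norm of a wedge product is the square root of the Gram determinant.

Fix distinct unit vectors $e_0,\dots,e_{d+1}$ with $t(e_j)\le-1/2$ and $t(e_0)=t(e_1)$. Let $3c_0$ be their least mutual distance. For a small constant $\gamma>0$, depending only on these vectors and satisfying $(d+2)\gamma\le1/2$, define

$$\Gamma_m=\big\{z:\ m\gamma\le|z|<(m+1)\gamma,\ \big|z/|z|-e_{m\bmod(d+2)}\big|\le\gamma\big\}.$$

Call $\omega$ *regular* if the following conditions hold.

- **(R1)** It has at most $L^{d+1}$ points, $M^{-1}\le V_i\le1-M^{-1}$, $\|\kappa_i\|_{\Omega_n}\le M$, and $\|\kappa_i-\kappa_j\|_W\ge M^{-1}$ for $i\ne j$.
- **(R2)** Each of the following has modulus at least $M^{-1}$:
  - for any two points, the difference of their first coordinates and the difference of their squared norms;
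  - for any $d+2$ points, the determinant with rows $(|z_i|^2,z_i,1)$;
  - the wedge product of any two or three distinct walls that include at most one birth wall and are not the three bisectors of one triple.
- **(R3)** Whenever $r_n/2\le m\gamma\le L-1$, the set $\Gamma_m$ contains a point. We choose one such point $w_m$ and call it an *anchor*.

**Lemma 8.** *The marked Poisson process restricted to $B(0,L)$ is regular with probability tending to one.*

*Proof.* Condition (R1) follows from (A1), (A2) and union bounds. Condition (R3) fails with probability at most $\sum_{m\ge r_n/(2\gamma)}\exp(-cm^{d-1})$, which tends to zero because $d\ge2$.

The square of each quantity in (R2) is one of finitely many polynomials in a bounded number of points. We check that none vanishes identically. This is clear for the first two items.

For the third, note that $h_{ij}=\ell_j-\ell_i$, where $\ell_i(x)=|z_i|^2-2z_i\cdot x$. As $z_i$ varies, $\ell_i$ ranges over a paraboloid lying in no proper affine subspace of $\mathbb R^{d+1}$. At most three edges that do not form a triangle form a forest. Adding one leaf at a time, we can therefore make their bisectors linearly independent.

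If a birth wall $h_l$ is present, choose the points so that the one or two bisectors have independent gradients and a common zero $x_*\ne z_l$. Rotate the points so that $t(x_*)\ne t(z_l)$. Then $h_l$ is outside the span of the bisectors.

Brudnyi and Ganzburg (1973) show that a polynomial $P$ of degree $m$ on a convex body $D\subset\mathbb R^k$ satisfies

$$|\{x\in D:|P(x)|\le u\}|\le4k|D|\,(u/\|P\|_D)^{1/m}.$$

The Mecke formula now bounds the expected number of violations of (R2) by $L^CM^{-c}$, which tends to zero. ∎

A *frame* is a set of $d+2$ points in $\mathcal P$ such that their norms exceed 1 and lie in an interval of length $(d+2)\gamma$, and their directions $z/|z|$ are pairwise at least $c_0$ apart. For small $\gamma$, frames have two properties.

**(F1)** *Any three points of a frame are equidistant from some point of $B(0,1/8)$.*

Three distinct points of a sphere are not collinear. By compactness, the matrix with rows $(z_j-z_1)/|z_1|$, $j=2,3$, therefore has least singular value at least $c$, uniformly in small $\gamma$. The equations $h_{12}(x)=h_{13}(x)=0$, divided by $2|z_1|$, have this matrix and a right side of size $O(\gamma)$. Hence they have a solution of size $O(\gamma)$.

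**(F2)** *In a regular configuration, each block $\{w_m,\dots,w_{m+d+1}\}$ is a frame. Each point $z\in\mathcal P$ with $r_n\le|z|\le L-2$ forms a frame with $d+1$ anchors of the block with $m=\lfloor|z|/\gamma\rfloor$.*

The directions in a block are at least $2c_0$ apart. So at most one of them is closer than $c_0$ to the direction of $z$, and we discard that anchor, or any anchor if there is none.

## S-2 An analytic lemma

**Lemma 9.** *Let $g$ be holomorphic on $\Omega_n$ and real on $W$, and let $x\in B(0,3/4)$.*

*(a) Suppose $\|g\|_{\Omega_n}\le2M$ and $\varepsilon^2\le\delta\le\varepsilon^{1/2}$. Let $D\subset B(x,\delta)$ be convex and contain a ball of radius $\delta/4$. Then at every complex point within $\delta/L^3$ of $D$,*

$$|g|\le\varepsilon^{-2d}\big(\|g\|_{L^2(D)}+1/n\big).$$

*(b) If $\|g\|_{\Omega_n}\le1$ and $|g|\le\exp(-L^{1/4}/2)$ on $B_{\mathbb C}(x,\varepsilon^3)$, then $\|g\|_W\le\varepsilon$.*

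*Proof.* (a) Let $p$ be the Taylor polynomial of $g$ at $x$ of degree $m=\lceil L\rceil$. Cauchy's estimates give $|g-p|\le1/n$ on $B_{\mathbb C}(x,2\delta)$. Markov's inequality for convex bodies (Wilhelmsen, 1974) gives

$$\|\nabla p\|_D\le\frac{4m^2}{\mathrm{width}(D)}\|p\|_D\le\frac{8m^2}\delta\|p\|_D.$$

Hence $|p|\ge\|p\|_D/2$ on the copy of $D$ shrunk by the factor $1/(32m^2)$ towards a maximizer of $|p|$. It follows that $\|p\|_D\le C(m^2/\delta)^{d/2}\|p\|_{L^2(D)}$.

Iterating Markov's inequality in Taylor's formula gives $|p(y+w)|\le\exp(16m^2|w|/\delta)\|p\|_D$ for $y\in D$ and $w\in\mathbb C^d$. These estimates prove (a).

(b) Apply Hadamard's three circles theorem on complex lines through $x$, with radii $\varepsilon^3$, $r_*/4$ and $r_*$. This gives $\log|g|\le-cL^{3/20}$ on $B_{\mathbb C}(x,r_*/4)$. For $y\in W$, the same theorem gives

$$\|g\|_{B_{\mathbb C}(y,r_*/2)}\le\|g\|_{B_{\mathbb C}(y,r_*/4)}^{1/2}.$$

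Any point of $W$ is reached from $x$ in $C/r_*$ steps of length $r_*/4$. Therefore $\log\|g\|_W\le-cL^{3/20}(\log L)^{-C}\le-L^{1/10}$. ∎

## S-3 Stability of the reconstruction

This section is deterministic. Let $\omega$ and $\omega'$ be regular, with

$$\|f_\omega-f_{\omega'}\|_{L^2(W)}\le M^2n^{-1/2}.\tag{S-3.1}$$

Primes refer to $\omega'$. If $z_i,z_j\in U(x)$, let

$$Q_{ij}(x)=\prod\{1-V_l:\ l\ne i,j,\ z_l\in U(x),\ |x-z_l|<|x-z_i|\}.$$

Otherwise let $Q_{ij}(x)=0$.

Suppose a ball meets $H_{ij}$ and no other wall. Then $Q_{ij}$ is constant on the ball. On the sides $\pm h_{ij}>0$, the field equals fixed combinations $g^\pm$ of atoms, with nonnegative weights summing to at most one. Exchanging two adjacent terms in (3.1) gives the jump formula

$$g^+-g^-=Q_{ij}J_{ij},\qquad J_{ij}=V_iV_j(\kappa_i-\kappa_j).\tag{S-3.2}$$

By (R1),

$$M^{-3}\le\|J_{ij}\|_W\le\|J_{ij}\|_{\Omega_n}\le2M.\tag{S-3.3}$$

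Call a frame *visible* if $Q_{ij}\ge q_*$ on $H_{ij}\cap B(0,1/4)$ for each of its pairs. We first match bisectors, then frames, and then whole configurations.

**Lemma 10.** *Let $z_i,z_j$ belong to a visible frame of $\omega$, and let $\Delta=H_{ij}\cap B(0,3/4)$. There is a unique ordered pair $(i',j')$ in $\omega'$ with $\bar h'_{i'j'}\approx\bar h_{ij}$. Outside a subset of $\Delta$ of $(d-1)$-dimensional measure at most $M^C\varepsilon^{1/2}$, every $x\in\Delta$ with $Q_{ij}(x)\ge q_*$ satisfies*

$$M^{-5}\le\frac{Q'_{i'j'}(x)}{Q_{ij}(x)}\le M^5,\qquad\frac{Q'_{i'j'}(x)}{Q_{ij}(x)}J'_{i'j'}\approx J_{ij}.\tag{S-3.4}$$

*Proof. Step 1: comparison of jumps.* Let $x\in\Delta$ with $Q=Q_{ij}(x)\ge q_*$. Suppose that $B(x,\delta)$ meets no other wall of $\omega$, and that one of two cases holds:

1. $\delta=\varepsilon^2$, and the ball meets no wall of $\omega'$;
2. $\delta=\varepsilon^{1/2}$, and the only wall of $\omega'$ it meets is a bisector with $|\bar h'_{i'j'}-\bar h_{ij}|\le C\varepsilon$.

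In case 1, put $Q'=0$ and $J'=0$, and let $D^\pm$ be the two half-balls. In case 2, put $Q'=Q'_{i'j'}(x)$ and $J'=J'_{i'j'}$, and let $D^\pm=B(x,\delta)\cap\{\pm\bar h_{ij}\ge2C\varepsilon\}$.

On each of $D^\pm$, the difference $f_\omega-f_{\omega'}$ agrees with a holomorphic function bounded by $2M$. Apply Lemma 9(a) to both functions and subtract. By (S-3.1) and (S-3.2),

$$|QJ_{ij}-Q'J'|\le\varepsilon^{-3d}n^{-1/2}\le q_*e^{-L^{1/4}/2}\quad\text{on }B_{\mathbb C}(x,\varepsilon^3).$$

Divide by $4M\max(Q,Q')$ and apply Lemma 9(b), to obtain

$$\|QJ_{ij}-Q'J'\|_W\le4M\varepsilon\max(Q,Q').$$

By (S-3.3), this forces $M^{-5}\le Q'/Q\le M^5$. So case 1 is impossible, and (S-3.4) holds in case 2.

*Step 2: choice of $x$.* For a wall $h$, put $s(h)=\min_\pm|\bar h\pm\bar h_{ij}|$. By (F1), $\Delta$ is a disc of radius at least $1/2$. Splitting $\bar h$ into a multiple of $\bar h_{ij}$ and a function of the projection onto $H_{ij}$ shows that $\|\bar h\|_\Delta\ge c\,s(h)$. Since $\bar h$ is affine,

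$$|\{x\in\Delta:|\bar h(x)|\le\delta\}|\le C\delta/s(h).\tag{S-3.5}$$

By (R2), all other walls of $\omega$ have $s\ge M^{-C}$. Suppose that every wall of $\omega'$ had $s>\varepsilon$. Then (S-3.5), with $\delta=\varepsilon^2$, would exclude only measure $M^C\varepsilon$. Case 1 would occur somewhere in $H_{ij}\cap B(0,1/4)$, which is impossible.

Hence some wall of $\omega'$ has $s\le\varepsilon$. It is not a birth wall, because (R2) gives $|\partial_1\bar h_{ij}|\ge M^{-2}$. By (R2) again, every other wall of $\omega'$ has $s\ge M^{-C}$. Now (S-3.5), with $\delta=\varepsilon^{1/2}$, puts us in case 2 outside a set of the stated measure. ∎

**Lemma 11.** *The points of a visible frame of $\omega$ have unique partners in $\omega'$ with $z_j'\approx z_j$. Moreover $V_j'\approx V_j$, and for some $a\in[M^{-5},M^5]$, every pair in the frame satisfies*

$$a(\kappa_i'-\kappa_j')\approx\kappa_i-\kappa_j.\tag{S-3.6}$$

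*Proof. Step 1: labels.* Number the frame $0,\dots,d+1$. Lemma 10 maps its pairs to pairs of $\omega'$, and (R2) makes this map injective. The three bisectors of a triangle are linearly dependent, so the wedge product of their images is $\approx0$. By (R2), triangles therefore map to triangles.

We use the argument behind Whitney's (1932) line graph theorem. Name the image of $\{0,1,2\}$ as $\{0',1',2'\}$, compatibly with its edges. For $k\ge3$, the triangles $\{0,1,k\}$ and $\{0,2,k\}$ map to $\{0',1',e\}$ and $\{0',2',\tilde e\}$. Injectivity gives $e,\tilde e\notin\{0',1',2'\}$. The image of the edge $0k$ lies in both triangles, so $e=\tilde e=:k'$ and $0k\mapsto0'k'$. The $k'$ are distinct, and the triangle $\{0,k,l\}$ gives $kl\mapsto k'l'$. From now on, corresponding points share an index.

*Step 2: positions.* We have $h'_{jk}\approx\beta_{jk}h_{jk}$, with $M^{-C}\le|\beta_{jk}|\le M^C$. Both configurations satisfy $h_{jk}+h_{kl}=h_{jl}$, so

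$$(\beta_{jk}-\beta_{jl})h_{jk}+(\beta_{kl}-\beta_{jl})h_{kl}\approx0.$$

By (R2), all the $\beta_{jk}$ are $\approx\beta:=\beta_{01}$. Comparing coefficients in $h'_{0j}\approx\beta h_{0j}$ gives a vector $\zeta$ and a scalar $\nu$ with

$$z_j'\approx\beta z_j+\zeta,\qquad|z_j'|^2\approx\beta|z_j|^2+\nu.$$

Substituting the first relation into the second yields

$$(\beta^2-\beta)|z_j|^2+2\beta\zeta\cdot z_j+|\zeta|^2-\nu\approx0,\qquad j=0,\dots,d+1.$$

By (R2), the matrix with rows $(|z_j|^2,z_j,1)$ has an inverse of norm at most $M^C$. Thus $\beta(\beta-1)\approx0$ and $\beta\zeta\approx0$. Since $|\beta|\ge M^{-C}$, we get $\beta\approx1$ and $\zeta\approx0$, so $z_j'\approx z_j$. Partners are unique because points are at least $M^{-1}$ apart.

*Step 3: marks.* Take three points $i,j,l$ of the frame, and let $F=H_{ij}\cap H_{il}\cap B(0,3/16)$. By (F1), $F$ is a $(d-2)$-dimensional ball of radius at least $1/16$, or a single point if $d=2$.

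Let $h$ be any wall of either configuration, other than the three bisectors of this triple and their partners. By (R2) and Step 2, the distance from $\bar h$ to the span of $h_{ij}$ and $h_{il}$ is at least $M^{-C}$. This span consists of the affine functions vanishing on $F$, so $\|\bar h\|_F\ge M^{-C}$. The sublevel estimate used in (S-3.5) then provides a ball of radius $M^{-C}$, centred on $F$, that meets none of these walls. When $d=2$ this is immediate.

In this ball, membership of each point in $U(x)$ is constant. Each other relevant point precedes either all of $i,j,l$ or none of them. Let $q$ and $q'$ be the products of $1-V$ over the preceding points in the two configurations.

The wall $H_{il}$ cuts the trace of $H_{ij}$ on the ball into two halves, each of measure at least $M^{-C}$. In each half, choose a point where (S-3.4) holds and where $h_{il}$ and $h'_{il}$ have the same sign. Doing this for all three pairs shows that the three partners lie in $U(x)$, because (S-3.4) makes $Q'$ positive.

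At the two points chosen on $H_{ij}$, the ratio $Q'_{ij}/Q_{ij}$ equals $a:=q'/q$ and $a(1-V_l')/(1-V_l)$. Hence

$$aJ'_{ij}\approx J_{ij}\approx a\,\frac{1-V_l'}{1-V_l}\,J'_{ij},\qquad M^{-5}\le a\le M^5.$$

By (S-3.3), $V_l'\approx V_l$. By symmetry the same holds for $i$ and $j$. Dividing by $V_iV_j$ gives (S-3.6) for all three pairs, with the same $a$.

By (R1), two triangles sharing an edge have constants that agree up to $\approx$. So one constant serves the whole frame. ∎

**Lemma 12.** *Let $r_n\le R\le L-10$ and $A=\{z\in\mathcal P:r_n\le|z|\le R\}$. Suppose that, in $\omega$,*

$$\prod\{1-V_l:\ z_l\in U^*,\ |z_l|\le R+8\}\ge q_*e^{L^{1/4}}.\tag{S-3.7}$$

*Then there are $a>0$ and $b\in C(W)$ such that every point $z_i\in A$ of $\omega$ has a partner with*

$$z_i'\approx z_i,\qquad V_i'\approx V_i,\qquad a\kappa_i'+b\approx\kappa_i.$$

*Conversely, every point $z'\in A$ of $\omega'$ satisfies $z'\approx z$ for some point $z$ of $\omega$.*

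*Proof.* Suppose $|z_i|\le R+6$ and $x\in B(0,3/4)$. Every point preceding $z_i$ at $x$ then has norm at most $R+8$. So every frame of $\omega$ within radius $R+6$ has $Q_{ij}\ge q_*e^{L^{1/4}}$ throughout $\Delta$, and is visible.

Apply Lemma 11 to the frames in (F2). Consecutive blocks share $d+1$ anchors, and the frame of any point shares $d+1$ anchors with a block. Thus any two of these frames are joined by a chain of $O(L)$ frames in which neighbours share an edge. Summing errors along such chains gives a common $a$, and then a common approximate value $b$ of $\kappa_i-a\kappa_i'$.

For the converse, we show that the frames of $\omega'$ are visible too. Take the block of $\omega$ with $m=\lfloor(R+5)/\gamma\rfloor$, and let $z_i,z_j$ be its anchors near the directions $e_0,e_1$. Since $t(e_0)=t(e_1)$, the unit normal of $H_{ij}$ has last coordinate $O(\gamma)$. By (F1), a portion of $\Delta$ of measure at least $c$ therefore lies in $\{t>1/4\}$.

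Lemma 10 gives a point $x$ in this portion with

$$Q'_{ij}(x)\ge M^{-5}q_*e^{L^{1/4}}\ge q_*.$$

The product $Q'_{ij}(x)$ includes every point of $\omega'$ in $U(x)\cap B(0,R+2)$.

Now take any pair in a frame of $\omega'$ within radius $R+1$, and any $y\in B(0,1/4)$. Since $U(y)\subset U(x)$, its product $Q'(y)$ involves only points of $U(x)\cap B(0,R+2)$. Hence $Q'(y)\ge q_*$. The converse follows from (F2) and Lemma 11, with the two configurations exchanged. ∎

## S-4 Proof of Theorem 1

For $U=U^*$ or $U=U_*$, let $S(R)=\sum\{u_i:z_i\in U,\ |z_i|\le R\}$. The $u_i$ are exponential with rate $\alpha$, so

$$ES(R)=\frac{\lambda v}\alpha R^d+O(R^{d-1}),\qquad\mathrm{Var}\,S(R)=O(R^d).\tag{S-4.1}$$

The leading term equals $L/2$ at $R=R_n$. Since $d\ge2$, we have $R_n^{d-1}\ge c\sqrt L$. Chebyshev's inequality shows that, for every fixed $C$, with probability tending to one,

$$S(R_n-c_n+C)\le L/2-\sqrt L,\qquad S(R_n+c_n-C)\ge L/2+\sqrt L.\tag{S-4.2}$$

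In checking this, monotonicity allows us to assume $c_n\le R_n/2$.

*Part (ii).* Let $W\subset B(0,D)$, and let $f^*$ be the field after deletion. For $x\in W$, points within distance $R_n^*-D$ of $x$ have the same weights in both fields. They include all points of $U_*\cap B(0,R_n^*-2D)$. So in either field the remaining weights sum to at most $e^{-S(R_n^*-2D)}$, with $U=U_*$. The Cauchy–Schwarz inequality gives

$$E\big[(f(x)-f^*(x))^2\mid\{(z_i,V_i)\}\big]\le4e^{-2S(R_n^*-2D)}E\|\kappa_1\|_W^2.$$

By (S-4.2), $n\|f-f^*\|_{L^2(W)}^2\to0$ in probability. Up to a constant, this quantity is the Kullback–Leibler divergence between the conditional laws of the two data sets. Pinsker's inequality and a maximal coupling prove (ii).

*Part (i).* We first build a finite net. Group the regular configurations so that, within a group, they have the same number of points and their positions, sticks and atoms agree within $n^{-3}$.

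At most $\exp(L^C)$ groups are needed. For the atoms, cover $W$ by $O(r_*^{-d})$ balls of radius $r_*/(4d)$, and on each ball round the coefficients of a Taylor polynomial of degree $O(L)$.

Wall gradients are at least $M^{-1}$. So two configurations in one group induce the same ordering outside a subset of $W$ of volume $M^Cn^{-3}$. Their fields are therefore within $1/n$ in $L^2(W)$. Choose one regular configuration from each group. Among these, let $\hat\omega$ minimize $\sum_k(y_k-f_{\hat\omega}(x_k))^2$. This defines the reconstruction.

Let $\omega$ be the true process restricted to $B(0,L)$. By (ii) with $R_n^*=L$, we may suppose that the data come from $f_\omega$. By Lemma 8, we may suppose that $\omega$ is regular.

For a field $g$ from the net, put $m_g=\|g-f_\omega\|_{L^2(W)}^2/|W|$. Given $\omega$, the variables

$$(y_k-g(x_k))^2-(y_k-f_\omega(x_k))^2$$

are independent with mean $m_g$. They satisfy Bernstein's moment condition with variance bound $CM^2m_g$ and scale $CM^2$. A union bound shows that, with probability at least $1-1/n$, their average differs from $m_g$ by at most $m_g/2+CM^2L^C/n$, simultaneously for all $g$. Comparing $\hat\omega$ with the representative of the group of $\omega$ gives (S-3.1) for $\omega'=\hat\omega$.

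By (S-4.2), condition (S-3.7) holds with $R=R_n-c_n$ with probability tending to one. The probability that a Poisson point lies within $M^{-1}$ of $\partial A_n$ is at most $L^C/M$. Outside this event, Lemma 12 gives the required bijection. Finally, $M^C\varepsilon\le\exp(-L^{1/11})$ for large $n$. ∎

## S-5 Proof of Theorem 2

Fix a small ball inside $U_*$ and a much larger ball around the origin. With positive probability, the larger ball contains exactly one Poisson point $z_1$, and that point lies in the small ball. Then $z_1$ comes first at every $x\in W$, and on $W$,

$$f=\{V_1\theta_1+(1-V_1)\mu\}+\{(1-V_1)s\}\,g.$$

Here $g$ is built from the other points, with standardized atoms. Conditionally on this event, $g$ is independent of $(V_1,\theta_1)$, and its law does not depend on $(\mu,s)$.

The two coefficients in braces have a positive joint density on $\mathbb R\times(0,s)$. For any two values of $(\mu,s)$ these densities overlap. So the two laws of $f|_W$ dominate a common nonzero measure, which rules out consistent estimation. ∎

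## S-6 Proof of Theorem 3

*Part (i).* Apply Theorem 1 with $c_n=R_n/(2dr_n)$. By the calculation in (S-4.1), the sum of the $u_i$ over $A_n$ has mean at least

$$\frac L2\Big(1-\frac1{2r_n}\Big)-o(L/r_n),$$

and standard deviation $O(\sqrt L)$. With probability tending to one, the index $N$ is therefore reached inside $A_n$. The same calculation at radius $(1-\eta)R_n$, for each fixed $\eta>0$, shows that $|\hat z_N|/R_n\to1$ in probability.

By (R2), reconstruction preserves the ordering by norm. By (R1), $|\hat u_i-u_i|\le2Me^{-L^{1/11}}$. Sample correlations are invariant under $\hat\kappa\mapsto a\hat\kappa+b$. Up to negligible errors, the estimators may thus be computed from the true points of $\mathcal P$ with $r_n\le|z_i|\le|z_N|$.

Let $\Phi_n$ be the set of Poisson points in $\mathcal P\cap B(0,R_n)$. As functions of the radius, compensated counts and sums of centred square integrable marks are martingales, with variance proportional to volume. By Doob's inequality, replacing $R_n$ by a random radius $R_n(1+o_P(1))$ changes them by $o_P(\sqrt{k_n})$. The same is true of adding or deleting a deterministic set of volume $o(k_n)$.

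The delta method now gives

$$\Big(\frac{\hat\alpha}\alpha-1,\ \frac{\hat\lambda}\lambda-1,\ \hat\rho_K-\rho_K\Big)=\frac1{k_n}\Big(\sum_{\Phi_n}(1-\alpha u_i),\ \#\Phi_n-E\#\Phi_n,\ \sum_{\Phi_n}\psi_i\Big)+o_P(k_n^{-1/2}),\tag{S-6.1}$$

where $\psi_i$ is $\psi$ evaluated at $\kappa_i$. The three sums are uncorrelated, and $E\#\Phi_n\sim k_n$. The central limit theorem for compound Poisson sums and the delta method prove (i).

*Part (ii).* The proof of Theorem 1(ii) applies along each local alternative, since the means in (S-4.1) change by only $O(\sqrt L)$. Up to vanishing total variation, $T_n$ is thus a randomized function of the marked points in $U^*\cap B(0,R_n+\sqrt{R_n})$. The randomization does not depend on $h$.

Let $\#$ be the number of these points, so that $E\#\sim k_n$. Their log likelihood ratio is

$$k_n^{-1/2}\Big\{h_1\sum(1-\alpha u_i)+h_2(\#-E\#)+\sum g(\theta_i)\Big\}-\frac12\|h\|^2+o_P(1),$$

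where $\|h\|^2=h_1^2+h_2^2+\int g^2dG_0$. So this experiment is locally asymptotically normal. Moreover,

$$\sqrt{k_n}(\rho_{n,h}-\rho)\to\rho_K\big(h_1\alpha\,\partial_\alpha\rho_G+h_2\lambda\,\partial_\lambda\rho_G\big)+\rho_G\int\psi g\,dG_0,$$

which is a linear functional of $h$ with norm $\varsigma$. Under these two conditions, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives the stated bound $E\ell(\varsigma Z)$. ∎

## S-7 Proof of Theorem 4

List the points of $U^*$ by increasing norm. With $r_n=\log\log n$, stop at the first index $T$ for which

$$\sum_{i\le T}u_i\ge(1+1/r_n)L/2.$$

Let $\mathcal Z_n$ consist of these $T$ marked points together with $(K,G_0,\sigma)$.

Fix the parameters. By (S-4.1), $|z_T|/R_n\to1$ in probability, and $|z_T|\ge R_n+R_n/(2dr_n)$ with probability tending to one. Theorem 1(ii) provides data $\mathcal D_n^*$, generated from $\mathcal Z_n$ alone, with $\Pr(\mathcal D_n^*\ne\mathcal D_n)\to0$.

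Let $v_T$ be the volume of $U^*\cap B(0,|z_T|)$. Successive volume increments are exponential with rate $\lambda$, and the stopping rule involves no parameter. If $\pi$ is the prior density, the posterior of $(\alpha,\lambda)$ given $\mathcal Z_n$ is therefore proportional to

$$\pi(\alpha,\lambda)\ \alpha^Te^{-\alpha\sum_{i\le T}u_i}\ \lambda^Te^{-\lambda v_T}.$$

The likelihood is a product of gamma kernels. Outside any fixed neighbourhood of the truth, it is exponentially small relative to its maximum. Since $\pi$ is continuous and positive, Stirling's formula shows that this posterior is within $o_P(1)$, in total variation, of the normal law with centre $(T/\sum_{i\le T}u_i,\ T/v_T)$ and covariance $\mathrm{diag}(\alpha^2,\lambda^2)/k_n$.

By the martingale argument of Section S-6, this centre has the same expansion (S-6.1) as $(\hat\alpha,\hat\lambda)$. Also $N/k_n\to1$ in probability. Write $\mathcal N(\mathcal D)$ for the normal law in the theorem, computed from data $\mathcal D$. Dominated convergence over the prior gives

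$$E\,\|\Pi(\cdot\mid\mathcal Z_n)-\mathcal N(\mathcal D_n^*)\|_{TV}\to0.$$

Given $\mathcal Z_n$, the data $\mathcal D_n^*$ are independent of $(\alpha,\lambda)$. The posterior given $\mathcal D_n^*$ is thus the conditional expectation of $\Pi(\cdot\mid\mathcal Z_n)$. By convexity of the norm, its expected distance from $\mathcal N(\mathcal D_n^*)$ tends to zero.

This expected distance is the total variation distance between the joint law of the data and $(\alpha,\lambda)$, and the law obtained by redrawing $(\alpha,\lambda)$ from $\mathcal N$. Replacing $\mathcal D_n^*$ by $\mathcal D_n$ changes it by at most $2\Pr(\mathcal D_n^*\ne\mathcal D_n)$, which tends to zero. ∎

## S-8 Proofs of Theorem 5, Corollary 6 and Remark 7

*Theorem 5.* Jensen's inequality gives $EF_\phi(x)^2\le\int\phi^2dG_0$. So it suffices to treat a dense set of $\phi$, and uniformity over compact sets follows. By injectivity, $\theta$ is a Borel function of its atom. We may therefore take $\phi(\theta)=\Psi(K(\cdot,\theta)|_W)$, with $\Psi$ bounded and Lipschitz on $C(W)$.

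Let $F^D(x)$ keep only the terms of $F_\phi(x)$ with $|z_i-x|\le D$. By stationarity, $E(F_\phi(x)-F^D(x))^2\to0$ as $D\to\infty$, uniformly in $x$. So we may fix $D$ and work with the bounded variable $F^D$.

Suppose $|x_n^*|-R_n\to+\infty$. Apply Theorem 1(ii) with $R_n^*=(R_n+|x_n^*|)/2$. For large $n$, the variable $F^D(x_n^*)$ is independent of $\mathcal D_n^*$. The coupling then gives $\mathrm{Var}\,E[F^D(x_n^*)\mid\mathcal D_n]\to0$, which proves the second limit.

Suppose $|x_n^*|-R_n\to-\infty$. Apply Theorem 1(i) with $r_n=|x_n^*|/2$ and $c_n=(R_n-|x_n^*|)/2$. Eventually $A_n$ contains $B(x_n^*,D+1)\cap\mathcal P$, and its volume tends to infinity. With averages taken over $A_n$, put

$$\tilde\kappa_i=E\kappa_1+\frac{E\|\kappa_1-E\kappa_1\|_W}{\mathrm{ave}_j\|\hat\kappa_j-\mathrm{ave}\,\hat\kappa\|_W}\,(\hat\kappa_i-\mathrm{ave}\,\hat\kappa).$$

This is invariant under $\hat\kappa\mapsto a\hat\kappa+b$. The law of large numbers in $C(W)$ gives $\|\tilde\kappa_i-\kappa_i\|_W\le o_P(1)(1+\|\kappa_i\|_W)$, uniformly in $i$.

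Seen from $x_n^*$, the marked points within distance $D+1$ have a fixed law. Almost surely they have no ties in distance and avoid the boundary of $B(x_n^*,D)\cap U(x_n^*)$. The value $F^D(x_n^*)$ is continuous at every such configuration. Computing it from $(\hat z_i,\hat V_i,\tilde\kappa_i)$ thus gives a bounded predictor whose error tends to zero in probability. This proves the first limit. ∎

*Corollary 6.* Along any sequence $|x|\to\infty$ in $\mathcal P$, choose increasing sample sizes with $R_n\ge2|x|$. The data $\mathcal D_n$ can be simulated from $f|_W$, so Theorem 5 gives the first assertion.

When $K(x,\theta)=\theta$, the variable $f(x)$ has a fixed nondegenerate law. Choose a continuity point $y$ of this law with $0<\Pr(f(x)\le y)<1$. The event $\{f(x)\le y\}$ differs from an event determined by $f|_W$ with vanishing probability. This rules out strong mixing. ∎

*Remark 7.* The observation model is used only twice, both times in Section S-4.

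For the truncation step, place the leftover mass at $\theta=0$, so that the truncated conditional mean is $f^*$. Two mixing laws on a fixed compact interval, at total variation distance $q$, give normal mixtures with $\chi^2$ divergence $O(q^2)$. The divergence between the laws of the two data sets is then $O(ne^{-2S})$, as before.

For the least squares step, the residuals from the conditional mean are centred and uniformly sub-Gaussian. So Bernstein's inequality applies unchanged. ∎
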